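# The Condition Number Threshold of the Directional Halley and Quasi-Halley Methods

Claude

*Autonomous unpublished manuscript*

A system $\mathbf f(\mathbf x)=\mathbf 0$ can be treated by applying the Halley or quasi-Halley method, along the gradient, to the equation $\|\mathbf f(\mathbf x)\|^2=0$. Near a solution where $\mathbf f$ is $C^2$ and has constant nonzero rank, we prove that these methods converge linearly, uniformly in the initial point, if and only if the condition number of the Jacobian is less than $c_*\approx 3.446$. This constant is independent of the dimension, and is determined by a hexagonal orbit in the plane. For the system $x_1=0,\ 5x_2=0$, both methods diverge to infinity from almost every initial point.

## 1. Introduction

Let $\mathbf f:\mathbb R^n\to\mathbb R^m$. The system $\mathbf f(\mathbf x)=\mathbf 0$ has the same solutions as

$$F(\mathbf x):=\|\mathbf f(\mathbf x)\|^2=0. \tag{1}$$

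The *directional Newton method* [4] for (1) moves from $\mathbf x$ to $\mathbf x_+:=\mathbf x+\mathbf u$, where

$$\mathbf u:=-\frac{F(\mathbf x)}{\|\nabla F(\mathbf x)\|^2}\nabla F(\mathbf x).$$

Levin and Ben-Israel [3] introduced two refinements of this step. Both can be written as

$$\mathbf x_+:=\mathbf x+\frac{\mathbf u}{1-\rho}, \tag{2}$$

$$\rho:=\frac{\mathbf u\cdot F''(\mathbf x)\mathbf u}{2F(\mathbf x)}\quad\text{(Halley)},\qquad \rho:=\frac{F(\mathbf x+\mathbf u)}{F(\mathbf x)}\quad\text{(quasi-Halley)}. \tag{3}$$

They propose in [3, Example 1] to solve arbitrary systems in this way, with no matrix inversion. Their convergence theorems need a nonvanishing gradient, whereas $\nabla F$ vanishes at every solution of (1). We ask *which systems the iteration (2) solves*.

Let $\mathbf x^*$ be a solution near which $\mathbf f$ is $C^2$ and $\mathbf f'$ has constant nonzero rank, for example full rank. Put $J:=\mathbf f'(\mathbf x^*)$. The *condition number* $c$ is the ratio of the largest to the smallest nonzero singular value of $J$. We say that a method *converges linearly at* $\mathbf x^*$ if there are $C$ and $\theta<1$ such that, for every $\mathbf x^0$ near $\mathbf x^*$, the iterates are defined, tend to a solution, and satisfy

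$$\|\mathbf f(\mathbf x^k)\|\le C\theta^k\|\mathbf f(\mathbf x^0)\|,\quad k=0,1,\dots \tag{4}$$

Solutions are regarded as fixed points. We prove that:

- each method (2)–(3) converges linearly at $\mathbf x^*$ if and only if $c<c_*$, where $3.4457<c_*<3.4461$, see § 5, Theorem 1, and
- for $\mathbf f(\mathbf x)=(x_1,cx_2)$ with $c$ near $3.54$ or near $5$, almost every orbit tends to infinity, see § 6, Theorem 2.

The Newton method for (1) is the gradient method with Polyak's step [11], and has no such threshold. A second-order variant of that step, different from (2), is studied in [6]. For $n=1$, the Halley method converges to a double root with ratio $1/3$, see [14]. Its known failures for polynomials come from cycles away from the roots, see e.g. [7]; the failures found here occur arbitrarily close to the solution. The system tested in [3, Example B.4] has $J=-I$, so it could not reveal them. We know of no earlier determination of the range of convergence of (2) for systems.

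Following Akaike [1], see also [12], we describe the iteration in § 2 as a map on probability measures. The hexagon is constructed in § 3; planar cycles were used as obstructions for the heavy-ball method in [2]. The main work, in § 4, is to show that no orbit in any dimension loses stability before the hexagon does. The decimals in the proofs come from evaluating explicit algebraic formulas at a few rational points.

## 2. The iteration (2) for linear systems

Let $\mathbf f(\mathbf x)=J(\mathbf x-\mathbf x^*)$, let $Y$ be the range of $J$, and let $H$ be the restriction of $JJ^T$ to $Y$. Scaling $\mathbf f$ does not change (2), so we take the extreme eigenvalues of $H$ to be $1$ and $\kappa:=c^2$.

A residual $\mathbf y=\mathbf f(\mathbf x)\ne\mathbf 0$ defines a probability measure $\nu$ on $[1,\kappa]$. Its mass at an eigenvalue $\lambda$ is the fraction of $\|\mathbf y\|^2$ in the corresponding eigenspace. Let $\mu$ be the mean of $\nu$. Then $\mathbf u=-J^T\mathbf y/(2\mu)$, and both formulas (3) give

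$$\rho=\frac1{4\mu^2}\int\lambda^2\,d\nu\ \ge\ \frac14 .$$

With $\sigma:=2\mu(1-\rho)$, the next residual is

$$\Phi(\mathbf y):=\mathbf y-\frac{H\mathbf y}{\sigma},\qquad\text{and}\qquad \frac{\|\Phi(\mathbf y)\|}{\|\mathbf y\|}=\frac{\rho}{|1-\rho|}\ge\frac13. \tag{5}$$

The next measure is proportional to $(\lambda-\sigma)^2\nu$. A subscript $j$ refers to the $j$th iterate, so

$$\Phi^k(\mathbf y)=P_k(H)\mathbf y,\qquad P_k(\lambda):=\prod_{j<k}\Big(1-\frac\lambda{\sigma_j}\Big).$$

For any finitely supported probability measure $\nu$ on $[1,\kappa]$, $\kappa>1$, put

$$s:=\frac{\lambda-1}{\kappa-1},\quad v:=1-s,\quad q:=\int s\,d\nu,\quad p:=1-q,\quad e:=\int sv\,d\nu .$$

Then $\mu=1+(\kappa-1)q$ and

$$\sigma=S(\mu)+\frac{(\kappa-1)^2e}{2\mu},\qquad S(\mu):=2\mu+\frac{\kappa}{2\mu}-\frac{1+\kappa}2. \tag{6}$$

The function $S$ is convex, with minimum at $\sqrt\kappa/2$. Therefore

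$$2\sqrt\kappa-\frac{1+\kappa}2\le\sigma\le\frac32\mu. \tag{7}$$

In particular $\sigma>0$ if $c<2+\sqrt3$. If $\kappa\ge11$, then $\sigma>\kappa$ implies $\mu>2\kappa/3$ and $q>0.6$.

Let $\varepsilon:=1/(\kappa-1)$ and $\zeta:=\varepsilon(\sigma-1)$. By (6),

$$\zeta\ge Z(q):=\frac{3q+\varepsilon}2-\frac{q(1-q)}{2(q+\varepsilon)}, \tag{8}$$

with equality if $e=0$. The function $Z$ decreases with $\kappa$. It increases with $q$ when $\mu\ge\sqrt\kappa/2$, which holds whenever $q\ge0.07$.

A measure supported on $\{1,\kappa\}$ is called *planar*, and is denoted by $(\kappa,q)$. For such measures, $w:=q/p$ evolves by

$$w_+=T(w):=wg^2,\qquad g:=\frac{\sigma-\kappa}{\sigma-1}=1-\frac1\zeta .$$

If two planar measures satisfy $\kappa\ge\tilde\kappa$ and $0.07\le q\le\tilde q$, then

$$\zeta\le\tilde\zeta,\qquad\text{and}\quad 0<g\le\tilde g\ \text{ if }\tilde\zeta<0\text{ or }\zeta>1. \tag{9}$$

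## 3. A hexagonal orbit

**Definition 1.** A planar measure $(\kappa,q)$ with $\kappa\ge11$ is *admissible* if

$$\mu_0\ge\sqrt\kappa/2,\qquad 0<\sigma_0<1,\qquad \sigma_1>\kappa,\qquad\sigma_2>\kappa .$$

For such a measure we define the positive numbers

$$A:=-P_3(1),\qquad B:=-P_3(\kappa),\qquad R:=B/A=g_0g_1g_2 .$$

Thus one long step is followed by two short ones. If $R=1$, then $\Phi^3(\mathbf y)=-A\mathbf y$.

**Lemma 1.** *Starting from an admissible measure, increase $\kappa$ and adjust $q$ so that $\sigma_0$ is constant and $\mu_0\ge\sqrt\kappa/2$. Then the measure stays admissible, and $q$, $A$, $B/\kappa$ and $R$ increase strictly.*

*Proof.* Primes denote derivatives along this path. The number $q$ is the larger root of $Z(q)+(1-\sigma_0)\varepsilon=0$. The left side is convex in $q$ and decreases with $\kappa$, so $q$ increases. Since $(\ln g_0)'=1/(\kappa-\sigma_0)>1/\kappa$, we have $(\ln w_1)'>2/\kappa$.

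Consider a step with $\sigma>\kappa$ and $(\ln w)'\ge1/\kappa$. The number $d:=1-\mu/\kappa=(1-1/\kappa)/(1+w)$ is less than $1/3$, and

$$\frac{d'}d\le\frac1{\kappa(\kappa-1)}-\frac{0.6}\kappa\le-\frac1{2\kappa},\qquad \frac32-\frac\sigma\kappa=2d-\frac d{2\kappa(1-d)} .$$

The last expression has derivative at most $d'+d/\kappa^2<0$, so $\sigma/\kappa$ increases. From $g=(\sigma/\kappa-1)/(\sigma/\kappa-1/\kappa)$ we then get

$$(\ln g)'\ge-\frac1{\kappa(\sigma-1)}\ge-\frac1{10\kappa}.$$

This applies to step 1. It gives $(\ln w_2)'\ge1/\kappa$, so it also applies to step 2. Hence $\sigma_1/\kappa$ and $\sigma_2/\kappa$ increase, and $(\ln R)'\ge0.8/\kappa$. All the assertions follow. □

**Lemma 2.** *There is an admissible measure $(\kappa_*,q_*)$ with $11.873<\kappa_*<11.875$ and $0.0758<q_*<0.0759$ at which $A=B=1$. There is also an $N\in(4,4.5)$ such that $\partial(A^NB)/\partial q=0$ at this point.*

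*Proof.* Table 1 lists the values at the corners of the rectangle.

| $\kappa$ | $q$ | $\sigma_0$ | $w_1$ | $\sigma_1$ | $w_2$ | $\sigma_2$ | $A$ | $R$ |
|---|---|---|---|---|---|---|---|---|
| 11.873 | .0758 | .46620 | 37.452 | 17.256 | 4.1068 | 13.661 | 0.9997 | 0.9991 |
| 11.875 | .0759 | .46601 | 37.494 | 17.260 | 4.1120 | 13.667 | 1.0005 | 1.0009 |
| 11.875 | .0758 | .46578 | 37.409 | 17.258 | 4.1014 | 13.658 | 1.0014 | 0.9963 |
| 11.873 | .0759 | .46643 | 37.537 | 17.257 | 4.1174 | 13.669 | 0.9988 | 1.0038 |

Table 1. Three planar steps (rounded values).

By (9), each $\zeta_j$ and $w_j$ in the rectangle lies between its values at the last two corners. So the whole rectangle is admissible, with $w_1\in[37.40,37.54]$ and $w_2\in[4.101,4.118]$.

For a planar measure let $a:=S'(\mu)(\mu-1)(\kappa-\mu)$. Then

$$\frac{d\sigma}{d\ln w}=\frac a{\kappa-1},\qquad G:=\frac{d\ln T}{d\ln w}=1+\frac{2a}{(\sigma-1)(\sigma-\kappa)} . \tag{10}$$

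Throughout the rectangle,

$$\begin{aligned}
\sigma_0&\in[0.465,0.467], & a_0&\in[1.784,1.814], & G_0&\in[1.584,1.597],\\
\sigma_1&\in[17.25,17.27], & a_1&\in[5.84,5.87], & G_1&\in[1.133,1.135],\\
\sigma_2&\in[13.65,13.68], & a_2&\in[35.96,36.16], & G_2&\in[4.137,4.222].
\end{aligned}$$

Consequently

$$\frac{\partial\ln R}{\partial\ln w_0}=\frac{G_0G_1G_2-1}2\in[3.21,\,3.33],$$

$$\frac{\partial\ln A}{\partial\ln w_0}=\sum_{j=0}^2\frac{a_j\prod_{i<j}G_i}{(\kappa-1)\sigma_j(\sigma_j-1)}\in[-0.64,\,-0.62].$$

By (9) and Table 1, $R<1$ on the edge $q=0.0758$ and $R>1$ on the edge $q=0.0759$. Thus $R=1$ on a continuous curve $q(\kappa)$. Since $A$ decreases with $q$, we have $A<1$ on the edge $\kappa=11.873$ and $A>1$ on the edge $\kappa=11.875$. The curve therefore contains a point with $A=1$.

Finally, $A^NB=A^{N+1}R$ is stationary there for some $N+1\in[3.21/0.64,\ 3.33/0.62]\subset(5,5.5)$. □

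We fix this point and this $N$, and define $c_*:=\sqrt{\kappa_*}$. Theorem 1 will show that $c_*$ is unique. At this point $\Phi^3(\mathbf y)=-\mathbf y$, so the orbit is a centrally symmetric hexagon.

## 4. Comparison of orbits

We measure progress by the product

$$|P_k(1)|^N|P_k(\kappa)|=\prod_{j<k}M(\sigma_j),\qquad M(\sigma):=\Big|1-\frac1\sigma\Big|^N\Big|1-\frac\kappa\sigma\Big| . \tag{11}$$

A long step can multiply (11) by a large factor. We show that the next two steps compensate for it.

**Lemma 3.** *Let $11.65\le\kappa\le11.88$ and $\sigma_0\le0.67$. Then $\sigma_0>0.45$, $g_0>20$, $\sigma_1>\kappa$, and the bounds in Table 2 hold. In particular, $\sigma_2>\kappa$ if $\nu_0$ is planar.*

| Case | $e_0/q_0\le E$ | $p_1/q_1\le$ | $1/g_1\le K$ | $p_2/q_2\le$ | $\zeta_2\ge$ |
|---|---|---|---|---|---|
| planar | 0 | .0385 | 3.12 | .375 | 1.01 |
| $\sigma_0\le.49$ | .0161 | .0565 | 3.27 | .470 | .925 |
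| $\sigma_0\le.53$ | .0339 | .0777 | 3.47 | .607 | .814 |
| $\sigma_0\le.58$ | .0565 | .1072 | 3.81 | .862 | .653 |
| $\sigma_0\le.67$ | .0981 | .1700 | 4.82 | 1.83 | .31 |

Table 2. Bounds after a long step.

The proof is in Appendix A. The next lemma removes the dependence on the dimension.

**Lemma 4.** *Let $11.65\le\kappa\le11.88$ and $\sigma_0\le0.53$. There is an admissible measure $\bar\nu_0$ on $\{1,\kappa\}$ with*

$$\bar\sigma_0=\sigma_0,\qquad \bar\sigma_1\ge\sigma_1,\qquad\bar\sigma_2\ge\sigma_2 .$$

*Proof.* We have $S(\mu_0)\le\sigma_0\le0.53\le S(2)$. So there is a $\bar\mu_0\in[\sqrt\kappa/2,2]$ with $S(\bar\mu_0)=\sigma_0$, and $\mu_0\le\bar\mu_0$. The planar measure $\bar\nu_0$ with this mean is admissible, by Lemma 3. By (6) and convexity,

$$(\kappa-1)^2e_0=2\mu_0\big(S(\bar\mu_0)-S(\mu_0)\big)\le4S'(2)(\bar\mu_0-\mu_0)\le2.2(\kappa-1)(\bar q_0-q_0).$$

Hence $4e_0\le\bar q_0-q_0$, that is,

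$$\int s(1+4v)\,d\nu_0\le\bar q_0,\qquad\int v(1-4s)\,d\nu_0\ge\bar p_0. \tag{12}$$

*A criterion.* For $j=1,2$,

$$\int v^2d\nu_j\ge\bar p_j\quad\Longrightarrow\quad\sigma_j\le\bar\sigma_j. \tag{13}$$

Indeed, the hypothesis gives $p_j\ge\bar p_j$, so $\mu_j\le\bar\mu_j$. If $\mu_j<\kappa/2$, then $\sigma_j<\kappa<\bar\sigma_j$ by (7). Otherwise,

$$\sigma_j=2\mu_j-\kappa+\frac{\kappa^2-(\kappa-1)^2\int v^2d\nu_j}{2\mu_j}\le2\mu_j-\kappa+\frac{\kappa^2-(\kappa-1)^2\bar p_j}{2\mu_j}.$$

The right side increases for $\mu_j\ge\kappa/2$, and equals $\bar\sigma_j$ at $\bar\mu_j$. This proves (13).

*Two weights.* Let $Q$ be either of the polynomials

$$(s+v/g_0)^2,\qquad (s+v/g_0)^2(s+v/\bar g_1)^2 .$$

They are proportional to $(\lambda-\sigma_0)^2$ and $(\lambda-\sigma_0)^2(\lambda-\bar\sigma_1)^2$, and equal $1$ at $\lambda=\kappa$. Write $Q(1)$ for the value at $\lambda=1$. Clearly $Q\ge Q(1)v^2$. Since $1/g_0<0.05$ and $1<1/\bar g_1\le3.12$, also

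$$Q\le(1+1.2v-2v^2)^2\le1+2.4sv .$$

Therefore

$$v^2Q\ge Q(1)\,v(1-4s),\qquad(1-v^2)Q\le s(1+4v).$$

Integrating and using (12) gives

$$\frac{\int v^2Q\,d\nu_0}{\int Q\,d\nu_0}\ge\frac{Q(1)\bar p_0}{Q(1)\bar p_0+\bar q_0}. \tag{14}$$

The right side is $\bar p_1$ for the first weight and $\bar p_2$ for the second. The first weight and (13) give $\sigma_1\le\bar\sigma_1$.

With the second weight, $\nu_2$ is proportional to $\big(\frac{\sigma_1-\lambda}{\bar\sigma_1-\lambda}\big)^2Q\,\nu_0$. Since $\kappa<\sigma_1\le\bar\sigma_1$, the extra factor is nonincreasing in $\lambda$, as is $v^2$. By Chebyshev's inequality for similarly ordered functions, $\int v^2d\nu_2$ is at least the left side of (14). Now (13) gives $\sigma_2\le\bar\sigma_2$. □

**Lemma 5.** *Every admissible measure with $\kappa=\kappa_*$ and $\sigma_0\le0.53$ satisfies $A^NB\le1$.*

The proof, a concavity calculation, is in Appendix B.

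**Lemma 6.** *If $1\le\kappa<\kappa_*$, there are $C$ and $\theta<1$ such that every orbit of measures on $[1,\kappa]$ satisfies*

$$\min\{|P_k(1)|,|P_k(\kappa)|\}\le C\theta^k,\quad k=0,1,\dots$$

*Proof.* If $\kappa<11.65$, regard the measures as measures on $[1,11.65]$. Then (7) gives $0.501<\sigma_j<17.5$, so $|P_k(1)|\le0.997^k$.

Let $\kappa\ge11.65$. We use $4<N<4.5$ and $\kappa<11.88$ to bound $M$ on three intervals.

- On $(0,1]$, $M$ decreases, and $M(0.67)<0.99$.
- On $[1,\kappa]$, $M\le\zeta^4(1-\zeta)/(\zeta+1/10.88)^5$. This bound is less than $0.63$, and decreases for $\zeta\ge0.26$.
- On $[\kappa,3\kappa/2]$, $M$ increases and is less than $0.265$.

Thus $M(\sigma_0)<0.99$ if $\sigma_0>0.67$. For $\sigma_0\le0.67$, Lemma 3 gives $M(\sigma_1)<0.265$ and the bounds in Table 3.

| Case | $M(\sigma_0)\le$ | $M(\sigma_2)\le$ | $M(\sigma_0)M(\sigma_1)M(\sigma_2)\le$ |
|---|---|---|---|
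| $.58<\sigma_0\le.67$ | 5.36 | .63 | .895 |
| $.53<\sigma_0\le.58$ | 13.3 | .276 | .973 |
| $.49<\sigma_0\le.53,\ \sigma_2<\kappa$ | 27.9 | .134 | .991 |
| $.45<\sigma_0\le.49,\ \sigma_2<\kappa$ | 62.7 | .051 | .848 |

Table 3. Bounds for three consecutive factors of (11).

There remains the case $\sigma_0\le0.53$, $\sigma_2\ge\kappa$. By Lemma 4, the product of the three factors is at most the value of $A^NB$ at $\bar\nu_0$. Increase $\kappa$ to $\kappa_*$ as in Lemma 1, and apply Lemma 5. Since $A$ and $B/\kappa$ increase, that value is at most $\kappa/\kappa_*<1$.

Every orbit therefore splits into blocks of one or three steps, each multiplying (11) by at most $\max\{0.991,\kappa/\kappa_*\}$. The single factors are bounded, so (11) decays geometrically. □

## 5. The threshold

**Theorem 1.** *Let $\mathbf f(\mathbf x^*)=\mathbf 0$, and let $\mathbf f$ be $C^2$, with Jacobian of constant nonzero rank, near $\mathbf x^*$. Then, for both the Halley and the quasi-Halley method:*

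(a) *The method converges linearly at $\mathbf x^*$, in the sense of (4), if and only if $c<c_*$.*

(b) *If $\mathbf f$ is affine and $c<c_*$, this holds for all initial points.*

(c) *If $\mathbf f$ is affine, every neighborhood of $\mathbf x^*$ contains a non-solution whose orbit has period 6 if $c=c_*$, tends to infinity if $c_*<c<2+\sqrt3$, and is undefined if $c\ge2+\sqrt3$.*

*Proof of (b).* We show that, for some $\ell$,

$$\|\Phi^\ell(\mathbf y)\|\le\tfrac12\|\mathbf y\|\quad\text{for all }\mathbf y\in Y\setminus\{\mathbf 0\}. \tag{15}$$

This suffices, because the steps are $O(\|\mathbf y\|)$. We use a standard averaging argument, cf. [13].

By (5) and (7), $\mathbf y\mapsto\Phi(\mathbf y)/\|\Phi(\mathbf y)\|$ is a continuous map of the unit sphere of $Y$. Suppose (15) fails for every $\ell$. The empirical distributions of the offending orbit segments then have a weak limit point. It is an invariant probability measure for which $\ln\|\Phi\|$ has nonnegative mean. By the theorems of Birkhoff and Poincaré, there is a recurrent unit vector $\mathbf y$ with

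$$\lim_{k\to\infty}k^{-1}\ln\|\Phi^k(\mathbf y)\|\ge0 .$$

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues present in $\mathbf y$. Along the recurrence times, $P_k(\lambda_\pm)/\|\Phi^k(\mathbf y)\|\to1$. After scaling $\lambda_-$ to $1$, this contradicts Lemma 6, since $\lambda_+/\lambda_-<\kappa_*$.

*Proof of (c).* By homogeneity it suffices to find one residual of the required kind. The steps lie in the range of $J^T$, on which $J$ is injective, so periodic residuals give periodic iterates. Lemma 2 thus settles the case $c=c_*$. If $c\ge2+\sqrt3$, then $S$ has a zero in $(1,\kappa)$, and there $\rho=1$.

Let $c_*<c<2+\sqrt3$, and mark the quantities of the hexagon by a star. Lemma 1 gives an admissible $(\kappa,\hat q)$ with $\hat q>q_*$, $\sigma_0=\sigma_0^*$ and $R>1$. Decrease $q$ from $\hat q$ toward $q_*$, so that $0<\sigma_0<\sigma_0^*$. If admissibility is lost, then $\sigma_1$ or $\sigma_2$ tends to $\kappa$, and $R\to0$. Otherwise $R\le1$ at $q_*$, by (9). In both cases $R=1$ at some admissible $q\in[q_*,\hat q)$.

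At that point $w_3=w_0\ge w_0^*=w_3^*$. By (9), $w_2<w_2^*$ would imply $w_3<w_3^*$. Hence $w_2\ge w_2^*$, and likewise $w_1\ge w_1^*$. For planar measures with $q>0.6$, $\sigma$ increases with $q$, and also with $\kappa$, since

$$\frac{\partial\sigma}{\partial\kappa}=qS'(\mu)-\frac{\mu-1}{2\mu}>0 .$$

So $\sigma_1\ge\sigma_1^*$ and $\sigma_2\ge\sigma_2^*$, while $\sigma_0<\sigma_0^*$. Therefore $A>1$, and $\Phi^{3k}(\mathbf y)=(-A)^k\mathbf y$.

*Proof of (a).* Let $\Phi$ be the map (5) for $J=\mathbf f'(\mathbf x^*)$, and let $\mathbf y(\mathbf x)$ be the orthogonal projection of $\mathbf f(\mathbf x)$ on $Y$. By the rank theorem, the local image of $\mathbf f$ is a manifold tangent to $Y$ at $\mathbf 0$. Hence, as $\mathbf x\to\mathbf x^*$,

$$\mathbf f=\mathbf y+o(\|\mathbf y\|),\qquad\nabla F=2J^T\mathbf y+o(\|\mathbf y\|),\qquad F''=2J^TJ+o(1).$$

Also $\mathbf f(\mathbf x+\mathbf z)=\mathbf y+J\mathbf z+o(\|\mathbf y\|)$ for $\mathbf z=O(\|\mathbf y\|)$. So both values (3) differ by $o(1)$ from the value of $\rho$ in § 2. As long as $\sigma$ stays away from $0$,

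$$\mathbf x_+-\mathbf x=O(\|\mathbf y\|),\qquad\mathbf y(\mathbf x_+)=\Phi(\mathbf y)+o(\|\mathbf y\|). \tag{16}$$

By continuity and homogeneity of $\Phi$, (16) extends to any fixed number of steps.

Let $c<c_*$. By (15), on a small ball about $\mathbf x^*$, $\ell$ steps multiply $\|\mathbf f\|$ by at most $3/4$ and have total length $O(\|\mathbf f\|)$. Summing a geometric series, orbits that start close enough remain in the ball, converge, and satisfy (4).

Let $c\ge c_*$, and let $C$ and $\theta<1$ be given. There are $\mathbf y$ and $k$ such that $\Phi^k(\mathbf y)$ is defined and $\|\Phi^k(\mathbf y)\|>C\theta^k\|\mathbf y\|$. For $c<2+\sqrt3$ this follows from (c). Otherwise take $k=1$ and a planar measure with small $\sigma\ne0$. Choose $\mathbf z$ with $J\mathbf z=\mathbf y$. By (16), the initial point $\mathbf x^*+t\mathbf z$ violates (4) for all small $t>0$. □

**Remark 1.** The threshold disappears if $\rho$ in (2) is replaced by $\min\{\rho,1/2\}$. For a linear system the step is then $\alpha\mathbf u$ with $4/3\le\alpha\le2$, and Polyak's calculation [11] gives

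$$\mathbf y_+\cdot H^{-1}\mathbf y_+=\mathbf y\cdot H^{-1}\mathbf y-\frac{\alpha(4-\alpha)}{4\mu}\|\mathbf y\|^2\le\Big(1-\frac8{9\kappa}\Big)\,\mathbf y\cdot H^{-1}\mathbf y .$$

The proof of (a) then gives linear convergence for every $c$. Near a zero of a scalar function with nonzero gradient, $\rho$ is small, so the cubic convergence proved in [3] is unaffected.

## 6. Divergence from almost every point

The orbits in Theorem 1(c) are special. We now show that divergence can also be typical. We use two known results.

- Every attracting or parabolic cycle of a rational map of degree at least 2 attracts a critical point (Fatou, see [10, §§ 8, 10]).
- Let $\Lambda$ be a compact, forward invariant, proper subset of the circle for a $C^2$ map. If $\Lambda$ contains no critical point and all its periodic orbits are hyperbolic repelling, then $\Lambda$ is a hyperbolic set and has measure zero (Mañé [8], see [9, Chapter III]).

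**Theorem 2.** *There are open intervals about $3.54$ and about $5$ such that, for $c$ in either interval and $\mathbf f(\mathbf x)=(x_1,cx_2)$, both methods are defined and tend to infinity geometrically from almost every $\mathbf x^0\in\mathbb R^2$.*

*Proof.* The slope $t=y_2/y_1$ satisfies $w=t^2$ and evolves by $\tau(t):=tg$. Substituting (6) and expanding gives

$$\frac{1+i\tau}{1-i\tau}=\Big(\frac{1+it}{1-it}\Big)^3\Big(\frac{1-i\kappa t}{1+i\kappa t}\Big)^2 .$$

This reflects the tripling of angles by the scalar Halley method for $x^2+1$, see [5]. The rational map $\tau$ has degree 5 and preserves the circle $\mathbb R\cup\{\infty\}$. Its eight critical points are the fixed points $\pm i$, each counted twice, the points $\pm i/\kappa$, which map to $\mp i$, and the two real points with

$$t^2=w_c:=\frac{2\kappa-3}{\kappa(3\kappa-2)} .$$

Table 4 gives a cycle of intervals for each of the two values of $c$. In each cycle the first interval $I$ contains $w_c$.

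| $c$ | Interval of $w$ | Bounds on $\sigma$ | $T$ at the endpoints | $T(w_c)$ |
|---|---|---|---|---|
| 5 | $[.02,\ .037]$ | $[-2.56,\ -1.55]$ | 2.155, 2.224 | 2.092 |
| 5 | $[2.09,\ 2.23]$ | $[22.1,\ 22.9]$ | .0367, .0216 | |
| 3.54 | $[.048,\ .055]$ | $[.349,\ .391]$ | 19.061, 19.306 | 19.040 |
| 3.54 | $[19.03,\ 19.31]$ | $[17.6,\ 17.7]$ | 1.808, 1.842 | |
| 3.54 | $[1.806,\ 1.844]$ | $[10.8,\ 11]$ | .0547, .0482 | |

Table 4. Trapping intervals.

On these intervals $\sigma\ne1,\kappa$, so the only turning point of $T$ is $w_c$. Each interval is therefore mapped into the interior of the next one in its cycle. One circuit multiplies $|y_1|$ by at least

$$\Big(1+\frac1{2.56}\Big)\Big(1-\frac1{22.1}\Big)>1.3,\quad\text{respectively}\quad\Big(\frac1{0.391}-1\Big)\Big(1-\frac1{17.6}\Big)\Big(1-\frac1{10.8}\Big)>1.3 .$$

These properties persist for nearby $c$.

Let $U:=\{t\in\mathbb R:t^2\in\operatorname{int}I\}$, and let $\Lambda$ be the set of points of the circle whose orbits never meet $U$. It is compact, forward invariant and free of critical points. The real critical orbits return forever to a compact subset of $U$, and the others end at $\pm i$. So no cycle in $\Lambda$ attracts a critical point. Multipliers of such cycles are real, hence of modulus greater than 1 by Fatou's theorem. By Mañé's theorem, $\Lambda$ has measure zero.

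Only countably many slopes lead to $\sigma=0$. Thus almost every orbit is defined and enters $U$, after which $|x_1|=|y_1|$ grows geometrically. □

## 7. Conclusions

For a consistent linear system, Kantorovich's inequality gives the sharp bound $\rho\le(c+1/c)^2/16$. Together with (5) and Theorem 1, this yields three thresholds. From all initial points that are not solutions, the iteration (2)

- reduces the residual at every step if and only if $c<1+\sqrt2\approx2.414$,
- converges if and only if $c<c_*\approx3.446$, and
- is defined if and only if $c<2+\sqrt3\approx3.732$.

For nonlinear systems of constant rank, $c_*$ is the exact threshold for the uniform estimate (4). Individual orbits may still converge above it. Divergence from almost every point is proved here only for the planar linear systems of Theorem 2, one of which lies within 3% of $c_*$. Typical behavior for larger $c$, with three or more distinct singular values, remains open.

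## Appendix A: Proof of Lemma 3

We omit the subscript $0$. By (7), $\sigma>0.45$, and so $g=(\kappa-\sigma)/(1-\sigma)>20$.

*The bound on $e/q$.* With $b:=\mu-1=(\kappa-1)q$, equation (6) reads

$$(\kappa-1)^2e=(\kappa+2\sigma-7)b-4b^2-(3-2\sigma).$$

Thus $b>0$, and the arithmetic–geometric mean inequality gives

$$\frac eq\le1-\frac{6-2\sigma+4\sqrt{3-2\sigma}}{\kappa-1}.$$

The right side increases with $\sigma$ and $\kappa$. Evaluating it at $\kappa=11.88$ gives the values $E$ in the last four rows of Table 2. For planar measures $e=0$.

*The bound on $p/q$.* We have

$$p+\kappa^2q+2\sigma\mu\ \ge\ \int\lambda^2d\nu+2\sigma\mu\ =\ 4\mu^2\ \ge\ 12\mu-9 .$$

Substituting $\mu=p+\kappa q$ gives $2(1-\sigma)p\le hq$, where $h:=\kappa^2-12\kappa+9+2\sigma\kappa$. Hence

$$\frac p{g^2q}\le\frac{(1-\sigma)h}{2(\kappa-\sigma)^2}<0.0385 .$$

For the last inequality, the logarithmic derivative of the middle expression in $\kappa$ exceeds $12/24-2/10>0$. At $\kappa=11.88$, its logarithmic derivative in $\sigma$ is less than $-1.8+1.31+0.18<0$. Its value at $\kappa=11.88$, $\sigma=0.45$ is less than $0.0385$.

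*Step 1.* The measure $\nu_1$ is proportional to $Q\nu$, where $Q:=(s+v/g)^2$. We have

$$sQ\ge s(1-2v),\qquad vQ\le v/g^2+sv(1-0.9v). \tag{A.1}$$

Therefore

$$\frac{p_1}{q_1}\le\frac{0.0385+E}{1-2E}.$$

Inserting the resulting lower bound for $q_1$ in (8), with $\kappa=11.88$, gives $\zeta_1>1$ and the bound $K$ for $1/g_1=\zeta_1/(\zeta_1-1)$.

*Step 2.* The measure $\nu_2$ is proportional to $(s+v/g_1)^2Q\nu$. Since $K\ge3$,

$$1\le(s+v/g_1)^2\le K^2(1+2v)^2/9\le K^2 .$$

Moreover $(1-0.9v)(1+2v)^2/9<1/4$ on $[0,1]$, the maximum being at $v=31/54$. With (A.1) this gives

$$\frac{p_2}{q_2}\le K^2\,\frac{0.0385+E/4}{1-2E}.$$

A second use of (8), again with $\kappa=11.88$, gives the last column of Table 2. □

## Appendix B: Proof of Lemma 5

By Lemma 3, the measures in question form an interval, on which $\sqrt\kappa/2\le\mu_0\le2$ and $0.45<\sigma_0\le0.53$. On this interval $\xi:=\ln w_1$ increases with $\mu_0$. By Lemma 2, the function

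$$\ln(A^NB)=\ln M(\sigma_0)+\ln M(\sigma_1)+\ln M(\sigma_2)$$

vanishes and is stationary at the hexagon. It suffices to show that each term is concave in $\xi$.

*The two short steps.* If $\sigma>\kappa$, then $\mu>2\kappa/3$, and

$$\frac{d\ln a}{d\mu}=\frac{S''}{S'}+\frac1{\mu-1}-\frac1{\kappa-\mu}<0.02+0.15-0.25<0 .$$

By (10), $\sigma$ is then an increasing concave function of $\ln w$. Both $\ln g$ and $\ln M$ are increasing and concave in $\sigma>\kappa$. Hence $\ln M(\sigma_1)$, $\ln w_2=\xi+2\ln g_1$ and $\ln M(\sigma_2)$ are increasing and concave in $\xi$.

*The long step.* Omit the subscript $0$, and let $\mu>\sqrt\kappa/2$. Put

$$X:=\frac{(1-\sigma)(\kappa-\sigma)}a,\qquad\beta:=\frac{N+\kappa}{N+1}<3.2 .$$

By (10),

$$-\frac{d\ln M(\sigma)}{d\xi}=\frac{(N+1)(\kappa-\beta\sigma)}{(\kappa-1)\,\sigma\,(X+2)} . \tag{B.1}$$

The logarithmic derivative of the right side with respect to $\mu$ is

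$$-\frac{S'}{\sigma(1-\beta\sigma/\kappa)}+\frac X{X+2}\left(\frac{S'}{1-\sigma}+\frac{S'}{\kappa-\sigma}+\frac{S''}{S'}+\frac1{\mu-1}-\frac1{\kappa-\mu}\right).$$

Here $0<S'<0.52$, $S''>1.48$, and $X\ge(0.47\cdot11.34)/(0.52\cdot9.88)>1$. The derivative is therefore at least

$$-2.7S'+\tfrac13(1.8S'+3.7)>0 .$$

So (B.1) increases with $\xi$, and $\ln M(\sigma_0)$ is concave. □
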